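\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{res}[thm]{Result}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}

\title{Hypothesis Testing after Community Detection:\\ the Tracy--Widom Law for Adaptively Selected Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive community detection splits a network, tests each part for further structure, and repeats. A standard test compares the largest eigenvalue of the centered adjacency matrix with the Tracy--Widom law. That law is known for a fixed set of nodes, but every set below the root is chosen by looking at the edges being tested. We determine the effect of this selection for algorithms that access the network through slightly noisy matrix--vector products, with arbitrary computation in between. Once the queried directions are projected out, the statistic is Tracy--Widom under the null, conditionally on everything the algorithm saw. Without projection, an explicit index decides whether it is Tracy--Widom or diverges. We deduce that an algorithm making $T$ queries can safely discard a fraction $(1+o(1))\pi^2/(4T^2)$ of a community, and that this constant is sharp. We also show that, in the symmetric two-block model, the tests following a noisy spectral split are asymptotically exact and independent at every fixed signal strength above the detection threshold, although a positive fraction of the nodes is misclassified.
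\end{abstract}

\section{Introduction}

A social or biological network is usually observed once. The same edges must serve both to propose communities and to decide whether those communities should be divided further. This reuse of data is most visible in methods that choose the number of clusters by a sequence of tests.

\citet{BS} proposed such a method. They showed that the largest eigenvalue of an Erd\H{o}s--R\'enyi adjacency matrix, centered and scaled with the estimated edge density, has the Tracy--Widom limit $TW_1$. Their algorithm splits the graph when this statistic is large and applies the same test to both parts, and they suggest that any partitioning method can be used. Their limit theorem covers the first test. The later ones are applied to subgraphs whose edges are neither independent nor identically distributed. The test resolves differences of order $n^{-2/3}$ in an eigenvalue, while selecting half of the nodes can move that eigenvalue by a constant.

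Later theory largely avoids the difficulty by working where clustering makes no mistakes. The goodness-of-fit test of \citet{Lei} assumes that all labels are recovered with probability tending to one, so that the selected sets are effectively deterministic. The analyses of \citet{Li} and \citet{Jin} also use signals strong enough that true communities are never cut. Near the detection threshold this is impossible, since every method misclassifies a positive fraction of the nodes \citep{DAM}.

Work on selective inference addresses other targets. \citet{GBW} test differences of means between estimated clusters of Gaussian data. For networks, \citet{AWK} split the data into a training and a test network, and \citet{AAM} give simultaneous intervals. Both concern average connectivities of selected groups. That a little randomization makes adaptive analysis tractable is a theme of \citet{Dwork} and \citet{TT}.

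We study the eigenvalue test itself after selection. The selecting algorithm may multiply the adjacency matrix by adaptively chosen vectors, and each product is perturbed by noise of vanishing relative size. No smoothness or other structure is required of it. We prove that projecting out the queried vectors always restores the Tracy--Widom null law (Theorem~\ref{thm:def}). For the unmodified statistic we find the boundary between a Tracy--Widom limit and divergence (Theorem~\ref{thm:dich}). Both results hold for average degrees from $n^{2/3+o(1)}$ up to order $n$. The exponent $2/3$ cannot be lowered for this statistic, even without selection \citep{LS}.

Two consequences concern recursive bipartitioning directly. The partitioning method does matter: boundedly many queries can make the test reject a subset of an Erd\H{o}s--R\'enyi graph with probability tending to one, and we find how many nodes must be discarded to do so (Theorem~\ref{thm:safe}). A noisy spectral split, however, leaves the test exact in the symmetric two-block model, all the way down to the detection threshold (Theorem~\ref{thm:spec}).

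\section{Preliminaries and Proposed Method}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $J$ for the all-ones matrix. For $S\subset[n]$, let $\R^S$ be the vectors supported on $S$, let $I_S$ be the projection onto them, and let $\e_S=|S|^{-1/2}1_S$ and $\e=\e_{[n]}$. The maximum of $\ip{h}{Xh}$ over unit vectors of a subspace $\cL$ is $\lambda_1(X|\cL)$. Positive constants $c,C$ do not depend on $n$.

\paragraph{\textsc{The network:}}
The adjacency matrix $A$ has zero diagonal and independent edges with probabilities $P_{ij}$, where
\[
P=pJ+qM,\qquad q^2=np(1-p).
\]
Throughout, for a fixed $\epsilon\in(0,1/20]$, we assume
\begin{equation}\label{eq:model}
np\ge n^{2/3+4\epsilon},\quad p\le 1-c,\quad \operatorname{rank}M\le C,\quad \max_{i,j}|M_{ij}|\le C/n .
\end{equation}
The case $M=0$ is the Erd\H{o}s--R\'enyi graph. Nonzero $M$ gives Stochastic Blockmodels and mixed membership models on the scale of the detection threshold. Put
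\[
W=(A-\E A)/q,\qquad \delta=n^{-1/3-\epsilon},
\]
and note that $\delta q\ge cn^{\epsilon}$.

\paragraph{\textsc{The selecting algorithm:}}
\begin{defn}
An \emph{analysis} starts from a random seed independent of $A$. For $t=1,\dots,T$ it chooses $u_t\in\R^n$, as any measurable function of what it has seen, and receives
\[
y_t=Au_t+\xi_t ,
\]
where the $\xi_t$ are independent $N(0,I)$ vectors, independent of $A$ and the seed. We require
\begin{equation}\label{eq:budget}
T\le Cn\delta^2,\qquad \max_i\sum_t u_t(i)^2\le C\delta/q .
\end{equation}
The seed and the answers form the \emph{transcript}. From it the analysis selects a set $S$ of size $N=\gamma n\ge cn$. Let $Q$ be the projection onto the span of the queries, and $Q^\perp=I-Q$. The analysis is \emph{regular} if also $T\le(\log n)^C$ and $\max_iQ_{ii}\le n^{-1+\epsilon/2}$.
\end{defn}

It is enough that these conditions hold with probability tending to one, since an analysis can be stopped before it violates them.

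To interpret \eqref{eq:budget}, suppose we multiply by vectors with entries in $[-1,1]$. The coordinates of a product typically fluctuate on the scale $q$. If we add noise of standard deviation $\sigma q$, the second condition holds when $T/\sigma^2\le\delta q$. So the number of queries may grow, and the relative noise $\sigma$ may vanish, like powers of $n$. For constant $p$ we may have $T/\sigma^2\asymp n^{1/6-\epsilon}$. Noisy versions of power iteration \citep{HP}, parallel label propagation, pseudo-likelihood and message passing have this form, followed by any rounding step. Some noise is needed in a model this general, because the exact answer to the single query $u(j)=2^{-j}$ reveals the whole graph.

\subsection{The Hypothesis Test}
Let $\hat p_S$ be the edge density inside $S$. The statistic of \citet{BS} is
\[
\theta_S=N^{2/3}\big(\lambda_1(X_S)-2\big),\qquad
X_S=\frac{A_S-\hat p_S(J-I)}{\sqrt{(N-1)\hat p_S(1-\hat p_S)}},
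\]
where $X_S$ acts on $\R^S$. We introduce the \emph{deflated} statistic
\[
\theta_S^{\df}=N^{2/3}\big(\lambda_1(X_S|\cL^{\df})-2\big),\qquad
\cL^{\df}=\{h\in\R^S:\ h\perp \e_S,u_1,\dots,u_T\}.
\]
Let $\mathcal G_S$ be generated by the transcript and all $A_{ij}$ with $\{i,j\}\not\subset S$. We call a statistic $\theta$ \emph{calibrated} if
\[
\sup_x\big|\PP(\theta\le x\mid\mathcal G_S)-\PP(TW_1\le x)\big|\to0\quad\text{in probability.}
\]
The statistics of a set disjoint from $S$ are $\mathcal G_S$-measurable. Hence calibrated statistics of a fixed number of disjoint selected sets are asymptotically independent.

In the next two theorems $\kappa=(\log n)^{-C}$ with any fixed $C$, and the inequalities on the indices are assumed to hold with probability tending to one.

\begin{thm}\label{thm:def}
Consider any analysis, and let $\tau^{\df}=\gamma^{-1/2}\lambda_1(M|\cL^{\df})$. If $\tau^{\df}\le1-\kappa$, then $\theta_S^{\df}$ is calibrated. If $\tau^{\df}\ge1+\kappa$, then $\theta_S^{\df}\to\infty$ in probability. In particular, on an Erd\H{o}s--R\'enyi graph $\theta_S^{\df}$ is calibrated after every analysis.
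\end{thm}

Thus the deflated test responds only to true signal left inside $S$. The unmodified test also responds to the part of the noise that the analysis has explored. Define
\[
B=M+W-Q^\perp WQ^\perp,\qquad B^\circ=B-\ip{\e_S}{B\e_S}\,\e_S\e_S^T,
\]
and the \emph{selection index}
\begin{equation}\label{eq:tau}
\tau=\lambda_1\big(\gamma^{-1/2}B^\circ-Q\ \big|\ \R^S\big).
\end{equation}

\begin{thm}\label{thm:dich}
Consider a regular analysis. If $\tau\le1-\kappa$, then $\theta_S$ is calibrated. If $\tau\ge1+\kappa$, then $\theta_S\to\infty$ in probability.
\end{thm}

The matrix in \eqref{eq:tau} has rank $O(T+1)$, and it is needed only to first order. A coarse calculation therefore decides whether the test is exact on the scale $n^{-2/3}$.

Both theorems also apply inside a larger network. Suppose the subgraph on a fixed set $V_0$ satisfies \eqref{eq:model} and is independent of the other edges, and that $S\subset V_0$. We can then regard the other edges as part of the seed and restrict the queries to $V_0$. This covers selected subsets of one block of a general Stochastic Blockmodel.

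Bounding $\tau$ over all algorithms gives a sharp guarantee.

\begin{thm}\label{thm:safe}
Let $M=0$ and $T\ge1$. There is an absolute constant $C_1$ such that:
\begin{enumerate}
\item[(i)] After every regular analysis with $T$ queries and $1-\gamma\le\big(\frac{\pi}{2T+C_1}\big)^2$, the statistic $\theta_S$ is calibrated.
\item[(ii)] For each fixed $T>C_1$ there is a regular analysis with $T$ queries for which $1-\gamma\to\big(\frac{\pi}{2T-C_1}\big)^2$ and $\theta_S\to\infty$ in probability.
\end{enumerate}
\end{thm}

\subsection{Recursive Spectral Bipartitioning}
A split into halves is far outside the range of Theorem~\ref{thm:safe}(i), so its validity depends on the method. We compute the leading eigenvector by Chebyshev iteration, with $\sigma=n^{-\epsilon/10}$.

\paragraph{\textsc{Noisy spectral split:}}
\begin{enumerate}
\item Query $\e$. From the answer $y$ form $\tilde p=\ip{\e}{y}/(n-1)$, and put $\tilde q^2=n\tilde p(1-\tilde p)$ and $\tilde X=(A-\tilde p(J-I))/\tilde q$.
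\item Take $z_{-1}=0$ and $z_0\sim N(0,I/n)$. Query $\sqrt n\,z_j/(\sigma\tilde q)$ to obtain
\begin{equation}\label{eq:cheb}
z_{j+1}=\tilde Xz_j-z_{j-1}+\sigma\zeta_j,\qquad \zeta_j\sim N(0,I/n).
\end{equation}
\item Stop at the first $L$ with $|z_L|\ge1/\sigma$ or $L\ge(\log n)^2$. Split the nodes into $S_+$ and $S_-$ by the sign of $z_L$.
\end{enumerate}
Let $\hat k$ be the number of clusters returned by the recursion that splits a set $S$ whenever the unmodified $\theta_S$ exceeds the $1-\alpha$ quantile of $TW_1$.

\begin{thm}\label{thm:spec}
Let $M=\beta\chi\chi^T/n$, where $\beta\ge0$ is fixed and $\chi\in\{\pm1\}^n$ has sum zero. If $\beta<1$, then $\PP(\hat k=1)\to1-\alpha$. If $\beta>1$, the noisy spectral split misclassifies a fraction of the nodes tending to $\PP(N(0,1)>\sqrt{\beta^2-1})$. Nevertheless $\theta_{S_+}$ and $\theta_{S_-}$ converge jointly to independent $TW_1$ variables, and
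\[
\PP(\hat k=2)\to(1-\alpha)^2 .
\]
\end{thm}

\paragraph{\textsc{Relationship to Gaussian conditioning.}}
If $W$ were drawn from the Gaussian Orthogonal Ensemble, its compression to the complement of the queries would be a fresh Gaussian matrix. This fact underlies the work of \citet{Bolt}, \citet{BM} and \citet{SER}, and it suggests deflation. It fails for Bernoulli entries. Selection can change even the edge variance inside $S$ by a relative amount $1/q\gg n^{-2/3}$, so re-estimating $p$ on $S$ matters. The universality theorems of \citet{BLM} and \citet{WZF} give limiting empirical laws for a fixed number of iterations of specified form. Here we need a conditional law at the scale of a single eigenvalue, for arbitrary algorithms.

\section{Proof of Main Results}

Given the transcript, the queries are deterministic and the law of the network is an explicit Gaussian tilt. The first-order effect of this tilt on an edge, given all the other edges, vanishes on the complement of the queries. We show that this property implies edge universality, and then restore the queried directions by a Schur complement.

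An event has \emph{overwhelming probability} if its complement has probability $O(n^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^{\epsilon'}Y$ with overwhelming probability for every $\epsilon'>0$, uniformly in any indices. We use three known results.

\begin{res}[\citealp{BvH}, Corollary 3.12 and Remark 3.13]\label{res:norm}
If a symmetric $n\times n$ matrix has independent centered entries bounded by $b$, and the variances in each row sum to at most $2$, its norm exceeds $C+t$ with probability at most $ne^{-t^2/(Cb^2)}$. In particular $\|W\|\le C$ with overwhelming probability.
\end{res}

\begin{res}[\citealp{BH}, Theorem 1.12, orthogonal case]\label{res:loop}
Let $s(w)=b_n+c_nw+\sum_{j}(x_j-w)^{-1}$, with deterministic $b_n\in\R$, $c_n\ge0$ and at most $n$ random real points $x_j$. Suppose that for each $k\ge1$, uniformly for $w_1,\dots,w_k$ in compact subsets of $\mathbb C\setminus\R$,
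\begin{multline*}
\E\Big[\big(s'(w_1)+s(w_1)^2-w_1\big)\prod_{j\ge2}s(w_j)\\
+2\sum_{j\ge2}\partial_{w_j}\frac{s(w_1)-s(w_j)}{w_1-w_j}\prod_{l\ne1,j}s(w_l)\Big]\to0 .
\end{multline*}
Then $\{x_j\}$ converges in distribution, in the vague topology, to the Airy$_1$ point process, whose top point has law $TW_1$.
\end{res}

Let $U_0=1$, $U_1(x)=x$ and $U_{j+1}=xU_j-U_{j-1}$. These polynomials are orthonormal for the semicircle law $\rho_{sc}$ on $[-2,2]$.

\begin{res}[\citealp{WZF}, Theorem 2.4, linear case]\label{res:amp}
Let $a$ range over the pair $\{1_{[n]},\chi\}$, or let $a$ be one $N(0,I)$ vector independent of $W$. For fixed $k$, the joint empirical law of the coordinates of the vectors $U_j(W)a$, $0\le j\le k$, converges in probability in Wasserstein-2 distance. In the limit, the coordinates with $j\ge1$ are independent standard Gaussians, independent of those with $j=0$.
\end{res}

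\subsection{Edge Universality from Conditional Moments}
In this subsection only, $W$ is any random symmetric matrix with zero diagonal whose other entries each take two values, of modulus at most $C\delta$. The entries may be dependent. Let $\mu_{ij}$ and $v_{ij}$ be the mean and variance of $W_{ij}=W_{ji}$ given all the other entries. Fix a set $S$ of size $N\ge cn$ and an orthogonal projection $\Pi$ with
\begin{equation}\label{eq:Pi}
\|\Pi-I_S\|_F^2=\sum_i|\Pi_{ii}-1_S(i)|\le Cn\delta^2 .
\end{equation}
Assume the following.
\begin{enumerate}
\item[(H1)] $\Pi\mu\Pi=\Pi r\Pi$ for a random matrix with $r_{ij}\prec\delta/n+\delta^21_{i=j}$.
\item[(H2)] $Nv_{ij}-1\prec\delta$ for $i\neq j$, and $N^{-1}\sum_{i\ne j\in S}v_{ij}-1\prec\delta^2$.
\item[(H3)] $\|W\|\le C_0$ with overwhelming probability.
\end{enumerate}
Let $H$ be $\Pi W\Pi$ acting on the range of $\Pi$. Put $G=\Pi(H-z)^{-1}\Pi$, $G_{ab}=a^TGb$, $m=N^{-1}\tr G$, $\eta=\im z$ and $\eta_0=n^{-2/3-\epsilon}$.

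\begin{prop}\label{prop:core}
Let $a,b$ be deterministic vectors of norm at most one in the range of $\Pi$.
\begin{enumerate}
\item[(a)] Simultaneously for $|\re z|\le C_0+3$ and $\eta_0\le\eta\le1$,
\[
|G_{ab}-m\ip ab|+|1+zm+m^2|\prec n^{-\epsilon/2}.
\]
\item[(b)] $N^{2/3}(\lambda_1(H)-2)\stackrel{d}{\to}TW_1$, and $\|H\|\le2+n^{-1/2}$ with overwhelming probability.
\item[(c)] For polynomials $f$ of degree at most $(\log n)^C$,
\[
\ip{a}{f(H)b}=\ip ab\int f\,d\rho_{sc}+O_\prec(n^{-\epsilon/2})\max_{[-2,2]}|f| .
\]
\end{enumerate}
\end{prop}

The proof adapts the recursive moment estimates of \citet{LS} and \citet{HKR}. Tracking the average variance separately is an idea of \citet{HLY}, and the moment bound without loss of a power of $n$ is in the spirit of \citet{BMP}.

Let $e_i$ be the coordinate vectors and $\partial_{ij}$ the derivative in $W_{ij}=W_{ji}$. We have
\begin{equation}\label{eq:basic}
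\Pi WG=\Pi+zG,\quad \partial_{ij}G=-G(e_ie_j^T+e_je_i^T)G,\quad |Ga|^2=\frac{\im G_{aa}}{\eta} .
\end{equation}
A star, as in $|\partial_{ij}F|^*$, denotes the supremum as $W_{ij}$ moves along the segment between its two values. Suppose the entries of $G$ are $O_\prec(n^{1/10})$. The resolvent identity then shows that such a move changes $Gb$ by a combination of $Ge_i$ and $Ge_j$ with coefficients $O_\prec(\delta)(|(Gb)_i|+|(Gb)_j|)$. This is how all bounds along segments are obtained below. Every variable whose expectation we take is polynomially bounded, so exceptional events are negligible.

\begin{lem}\label{lem:ibp}
Let $F=\Pi F\Pi$ be a smooth matrix function of $W$. Then
\[
\E\sum_{i,j}W_{ij}F_{ij}=\E\sum_{i\ne j}v_{ij}\partial_{ij}F_{ij}+\E\mathcal R,
\]
where
\[
\mathcal R\prec\frac{\delta}{n}\sum_{i\ne j}\big(|F_{ij}|+|\partial^2_{ij}F_{ij}|^*\big)+\delta^2\sum_i|F_{ii}| .
\]
\end{lem}
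\begin{proof}
A function of a two-valued variable is affine in it. Hence $\E W_{ij}F_{ij}=\E\mu_{ij}F_{ij}+\E v_{ij}\nabla_{ij}F_{ij}$, where the difference quotient $\nabla_{ij}F_{ij}$ equals $\partial_{ij}F_{ij}+O(\delta|\partial_{ij}^2F_{ij}|^*)$. By (H1), $\sum\mu_{ij}F_{ij}=\sum r_{ij}F_{ij}$.
\end{proof}

\begin{lem}\label{lem:iso}
Let $a,b,z$ be as in Proposition~\ref{prop:core}(a). Let $g,\psi,\ell$ be deterministic, with $1\le g\le n^{1/10}$ and $c(\delta+(n\eta)^{-1})\le\psi\le C$. Suppose that:
\begin{itemize}
\item $G_{a'b'}\prec g$ for all $a',b'\in\{a,b,\Pi e_1,\dots,\Pi e_n\}$;
\item $|Ga|+|Gb|\prec\sqrt n\,\psi$;
\item $a$ is within Euclidean distance $\ell$ of a vector of $\ell^1$ norm at most one.
\end{itemize}
Then, with an absolute exponent $C$,
\[
R:=\ip ab+(z+m)G_{ab}\prec g^C\vartheta,\qquad \vartheta=(1+\delta\sqrt n\,\ell)\psi .
\]
\end{lem}
\begin{proof}
In this proof $\lesssim$ means $\prec$ up to an absolute power of $g$. Put $d_j=|(Ga)_j|+|(Gb)_j|+\psi$. The assumptions and Cauchy--Schwarz give
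\begin{equation}\label{eq:d}
d_j\lesssim1,\qquad \frac1n\sum_jd_j^2\lesssim\psi^2,\qquad \delta\psi\|a\|_1\le\delta\sum_i|a_i|d_i\lesssim\vartheta .
\end{equation}
Write $\partial=\partial_{ij}$. Along the segment, \eqref{eq:basic} gives for $l=1,2$
\begin{gather*}
(Gb)_j\lesssim d_j,\qquad \partial^l(Gb)_j\lesssim d_i+d_j,\qquad \partial^lm\lesssim(n\eta)^{-1}\lesssim\psi,\\
\partial R\lesssim d_id_j+\psi\lesssim d_j,\qquad \partial^2R\lesssim d_i+d_j .
\end{gather*}
In particular $|R|^*\prec R_+:=|R|+g^C\vartheta$.

Fix $k\ge2$. Let $\Phi=R^{k-1}\bar R^k$ and $F_{ij}=a_i(Gb)_j\Phi$. Since $R=a^TWGb+mG_{ab}$,
\begin{equation}\label{eq:Rk}
\E|R|^{2k}=\E\sum_{i,j}W_{ij}F_{ij}+\E\, mG_{ab}\Phi .
\end{equation}
By the product rule, $|F_{ij}|+|\partial F_{ij}|+|\partial^2F_{ij}|^*$ is
\[
\lesssim|a_i|\Big[(d_i+d_j)R_+^{2k-1}+(d_i+d_j)d_jR_+^{2k-2}+(d_id_j^2+d_j\psi^2)R_+^{2k-3}\Big].
\]
Multiply by $\delta/n$ and sum over $i,j$. By \eqref{eq:d} and $\psi\le R_+$, the result is $\lesssim\vartheta R_+^{2k-1}$. The same bound holds for $\delta^2\sum_i|F_{ii}|$. So, up to an error of this size, we may apply Lemma~\ref{lem:ibp} and replace $v_{ij}$ by $1/N$. We may also add the terms $i=j$, defined by the formula in \eqref{eq:basic}: they contribute $\lesssim(n\delta)^{-1}\vartheta(R_+^{2k-1}+R_+^{2k-2})$, and $(n\delta)^{-1}\le\delta$.

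The remaining sums are explicit:
\begin{align*}
\frac1N\sum_{i,j}a_i\partial_{ij}(Gb)_j&=-mG_{ab}-\frac{(G^2)_{ab}}N,\\
\frac1N\sum_{i,j}a_i(Gb)_j\partial_{ij}R&=-\frac{z+m}{N}\big(G_{aa}(G^2)_{bb}+G_{ab}(G^2)_{ab}\big)-\frac{2G_{ab}(G^3)_{ab}}{N^2}.
\end{align*}
The term $-mG_{ab}$ cancels in \eqref{eq:Rk}. Every other term is $\lesssim\psi^2$ by Cauchy--Schwarz, and so is the analogous sum with $\partial_{ij}\bar R$. Thus $\E|R|^{2k}\lesssim\vartheta\,\E R_+^{2k-1}$. H\"older's and Markov's inequalities finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}(a)]
Fix $\re z$. Let $g(\eta)$ be the maximum of $|G_{a'b'}|$ over $a',b'\in\{a,b,\Pi e_1,\dots,\Pi e_n\}$. Then $g(1)\le1$. Since $\eta\im G_{a'a'}$ increases with $\eta$, integrating $|\partial_zG_{a'b'}|\le|Ga'||Gb'|$ gives $g(\eta')\le2(\eta/\eta')g(\eta)$ for $\eta'<\eta$.

Suppose $g(\eta)\prec g:=n^{\epsilon'}$, with $\epsilon'$ sufficiently small and $\eta\ge\eta_0$. Apply Lemma~\ref{lem:iso} with $\ell=1$ and $\psi=(g/(n\eta))^{1/2}+\delta$. As $\delta\eta_0^{-1/2}=n^{-\epsilon/2}$, we get $R\prec g^Cn^{-\epsilon/2}$ for every pair of our vectors. Summing over $a=b=\Pi e_i$ and using \eqref{eq:Pi} gives the same bound for $1+zm+m^2$. Hence $|m|$ and $|z+m|$ are bounded above and below, and the bound on $R$ gives $g(\eta)\le C$ with overwhelming probability.

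We can now decrease $\eta$ by a factor $n^{\epsilon'}$ and repeat. Boundedly many steps cover $[\eta_0,1]$. A last application with $g=1$ proves the estimate for each $z$, and a polynomially fine net makes it simultaneous.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}(b)]
Fix $C_2\ge1$. Let $z=2+N^{-2/3}w$, with $\re w\ge-C_2$, $\re z\le C_0+3$ and $1/C_2\le\im w\le C_2$. Define
\[
s(w)=N^{1/3}(m+z/2),\qquad \cP=N^{2/3}(1+zm+m^2),\qquad \cU=1+|\cP| .
\]
Then $\cP=s^2-\tilde w$, where $\tilde w=w(z+2)/4$ satisfies $|\tilde w|\asymp|w|$, $\re\tilde w\ge-C$ and $|\im\tilde w|\le C$. From $2(\im s)^2=|s^2|-\re s^2$ and $2\re s\im s=\im s^2$ we obtain, deterministically,
\begin{equation}\label{eq:det}
|s|\im s\le C\cU,\qquad |s|^2\le C(|w|+\cU),\qquad \im s\le C\min(\cU^{1/2},\,|w|^{-1/2}\cU).
\end{equation}

\emph{Step 1: an approximate loop equation.} Let $\Lambda=N^{-1}\sum_i|G_{ii}-m1_S(i)|$. We claim that for a smooth scalar function $\Phi$,
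\begin{equation}\label{eq:master}
\E\big[(\cP+N^{-4/3}\tr G^2)\Phi\big]=N^{-4/3}\,\E\sum_{i\ne j}G_{ij}\partial_{ij}\Phi+\E\mathcal R,
\end{equation}
where
\[
\mathcal R\prec\big(n^{2/3}\delta\Lambda+n^{-\epsilon}(1+\im s)\big)|\Phi|+n^{-4/3}\delta\sum_{i\ne j}\big(|\partial_{ij}\Phi|^*+|\partial_{ij}^2\Phi|^*\big).
\]
To see this, apply Lemma~\ref{lem:ibp} to $F=N^{-1/3}G\Phi$. On the left, $N^{-1}\tr WG=1+zm+O(\delta^2)$. On the right, $\partial_{ij}G_{ij}=-G_{ii}G_{jj}-G_{ij}^2$, and all entries of $G$ are $O_\prec(1)$ by (a). Write $v_{ij}=1/N+(v_{ij}-1/N)$, and replace $G_{ii}$ by $m1_S(i)$ in the second part. Both statements in (H2) then give
\[
N^{-1}\sum_{i\ne j}v_{ij}G_{ii}G_{jj}=m^2+O_\prec(\delta\Lambda+\delta^2).
\]
In the other terms replace $v_{ij}$ by $1/N$. The resulting errors, and the remainder in Lemma~\ref{lem:ibp}, have the stated size because
\[
n^{-2}\sum_{i,j}|G_{ij}|^2\le Cn^{-2/3}\im s,\qquad |\partial_{ij}^2G_{ij}|^*\prec|G_{ij}|+\delta .
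\]
The first bound follows from \eqref{eq:basic}. The second holds since each term of $\partial^2_{ij}G_{ij}$ contains a factor $G_{ij}$.

We also record that $\partial_{ij}s=-2N^{-2/3}(G^2)_{ij}$. With $\omega_{ij}=\im G_{ii}+\im G_{jj}$,
\begin{equation}\label{eq:ds}
|\partial_{ij}s|^*+|\partial^2_{ij}s|^*\prec\omega_{ij}\prec1,\qquad n^{-4/3}\delta\sum_{i,j}\omega_{ij}\le Cn^{-\epsilon}\im s .
\end{equation}

\emph{Step 2: moments.} Suppose $\Lambda\prec\psi$ for a deterministic $\psi$. Take $\Phi=\cP^{k-1}\bar\cP^k$ with $k\ge2$. Along a segment $\cP$ changes by $O_\prec(\delta|s|+\delta^2)=O_\prec(n^{-\epsilon})$. Therefore
\[
|\partial_{ij}\Phi|^*+|\partial_{ij}^2\Phi|^*\prec\omega_{ij}\big((1+|s|)\,\cU^{2k-2}+(1+|s|)^2\,\cU^{2k-3}\big).
\]
By \eqref{eq:det} and \eqref{eq:ds}, the last part of $\mathcal R$ is $O_\prec(n^{-\epsilon})(\cU^{2k-1}+|w|^{1/2}\cU^{2k-2})$.

The main terms of \eqref{eq:master} obey deterministic bounds. We have $N^{-4/3}|\tr G^2|\le C\im s$. Also $\sum|G_{ij}||(G^2)_{ij}|\le N\eta^{-2}\im m$, so
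\[
N^{-4/3}\sum_{i\ne j}|G_{ij}\partial_{ij}\Phi|\le C_k|s|\im s\ \cU^{2k-2}\le C_k\,\cU^{2k-1}.
\]
Altogether,
\[
\E\,\cU^{2k}\le C_k\,\E\big[\cU^{2k-1/2}+n^{1/3-3\epsilon/4}\psi\,\cU^{2k-1}+|w|^{1/2}\cU^{2k-2}\big],
\]
and H\"older's inequality gives
\begin{equation}\label{eq:mom}
\|\cU\|_{L^{2k}}\le C_k\big(|w|^{1/4}+n^{1/3-3\epsilon/4}\psi\big).
\end{equation}

\emph{Step 3: the bound on $\Lambda$.} Call $i$ typical if $|(\Pi-I_S)e_i|^2=|\Pi_{ii}-1_S(i)|\le n^{-1/3}$. By \eqref{eq:Pi}, at most $Cn\delta$ indices are not typical. Suppose $\im G_{ii}\prec n^{1/3}\psi^2$ for all typical $i$, where $n^{-1/3}\le\psi\le n^{-1/6}$. By (a) this holds for $\psi=n^{-1/6}$.

Lemma~\ref{lem:iso}, with $a=b=\Pi e_i$, $g=1$ and $\ell=n^{-1/6}$, gives
\[
G_{ii}=-\frac{1_S(i)}{z+m}+O_\prec(\psi)\qquad\text{for typical }i .
\]
Averaging gives $m=-(z+m)^{-1}+O_\prec(\psi)$, and hence $\Lambda\prec\psi$. Now \eqref{eq:det} and \eqref{eq:mom} give $\im m\prec\psi$, so the last display gives $\im G_{ii}\prec\psi$. Our supposition thus holds with $\psi$ replaced by $(\psi n^{-1/3})^{1/2}$. After boundedly many rounds,
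\begin{equation}\label{eq:final}
\Lambda\prec n^{-1/3+\epsilon/4},\quad \|\cU\|_{L^{2k}}\le C_k|w|^{1/4},\quad \|\im s\|_{L^{2k}}\le C_k|w|^{-1/4}.
\end{equation}

\emph{Step 4: conclusion.} Let $x_j=N^{2/3}(\lambda_j(H)-2)$. A point in $[l,l+1]$ forces $\im s(l+\mathrm i)\ge1/2$. Summing over $l$, for $t\ge1$ and $k\ge3$,
\begin{equation}\label{eq:tail}
\PP(x_1\ge t)\le C_kt^{1-k/2}+\PP(\|W\|>C_0).
\end{equation}
Applied to $W$ and to $-W$, this proves the bound on $\|H\|$.

The function $s$ has the form required in Result~\ref{res:loop}, and $s\prec1$ on compact sets by \eqref{eq:final}. By conjugation we may assume $\im w_1>0$. Use \eqref{eq:master} at $w_1$ with $\Phi=\prod_{j\ge2}s(w_j)$. By \eqref{eq:ds} and \eqref{eq:final}, $\E\mathcal R\to0$. Adding the terms $i=j$ costs $O_\prec(n^{-1/3})$. Finally $\cP=s^2-w_1+o(1)$, $N^{-4/3}\tr G^2=s'+o(1)$, and
\[
N^{-2}\tr G(z_1)G(z_j)^2=\partial_{w_j}\frac{s(w_1)-s(w_j)}{w_1-w_j}.
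\]
So Result~\ref{res:loop} applies. Together with \eqref{eq:tail}, it gives $x_1\stackrel d\to TW_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}(c)]
Apply Cauchy's formula on the contour at distance $(\log n)^{-2C}$ from $[-2,2]$. By (b) it encloses the spectrum, and by Bernstein's inequality for polynomials $|f|\le C'\max_{[-2,2]}|f|$ on it. The part with $|\im z|<\eta_0$ is negligible. On the rest, (a) puts $m$ within $O_\prec(n^{-\epsilon/2})$ of a root of $1+zm+m^2$. The sign of $\im m$ at $\re z=0$, and continuity, identify this root as the Stieltjes transform of $\rho_{sc}$.
\end{proof}

\subsection{The Network Given the Transcript}
We return to $W=(A-\E A)/q$. Put $\rho^2=\delta/q$, so that $c/q\le\rho\le C\delta$. For the proof only, we add one scalar answer to the transcript after $S$ is chosen:
\[
y_0=\rho^2\tbinom N2\hat p_S+\xi_0,\qquad \xi_0\sim N(0,1).
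\]
Let $p_*=y_0/(\rho^2\binom N2)$ and $\nu^2=Np_*(1-p_*)/q^2$. Since $\delta^3nq\ge1$ and $\|W\|+\|M\|\le C$,
\begin{equation}\label{eq:pstar}
p_*-\hat p_S\prec p\delta^2,\qquad \hat p_S-p\prec p/q,\qquad \nu-\sqrt\gamma\prec1/q .
\end{equation}

\begin{lem}\label{lem:post}
Let $\Pi$ be a projection determined by the transcript that satisfies \eqref{eq:Pi} and $\Pi Q=0$. Uniformly over a set of transcripts of overwhelming probability, the conditional law of $W/\nu$ satisfies (H1)--(H3). If the range of $\Pi$ lies in $\R^S$, the same holds for the block $W_S/\nu$ when we also condition on all entries outside that block.
\end{lem}
\begin{proof}
Each query is a function of the seed and the earlier answers. So the likelihood of the transcript, as a function of $A$, is proportional to
\[
\exp\Big(-\tfrac12\sum_{t\ge1}|y_t-Au_t|^2-\tfrac12\big(y_0-\rho^2\tbinom N2\hat p_S\big)^2\Big).
\]
Let $\pi_{ij}$ be the probability of the edge $ij$ given the transcript and all other edges. Let $\Gamma=\sum_{t\ge1}(\xi_tu_t^T+u_t\xi_t^T)$. Comparing the two values of $A_{ij}$ gives
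\begin{multline}\label{eq:logit}
\operatorname{logit}\pi_{ij}=\operatorname{logit}P_{ij}+\Gamma_{ij}+\rho^2\xi_01_{i,j\in S}\\
+(A_{ij}-\tfrac12)\Big(\sum_t\big(u_t(i)^2+u_t(j)^2\big)+\rho^41_{i,j\in S}\Big).
\end{multline}
By \eqref{eq:budget}, $\Gamma_{ij}$ is a sum of conditionally Gaussian martingale increments of total variance at most $C\rho^2$. Thus $\Gamma_{ij}\prec\rho$. Since $|P_{ij}-p|\le Cp/q$,
\[
\pi_{ij}=P_{ij}+p(1-p)\Gamma_{ij}+O_\prec(p\rho^2).
\]

The conditional means of $W/\nu$ therefore form the matrix $\mu=p(1-p)\Gamma/(\nu q)+r$. Off the diagonal, $r_{ij}\prec p\rho^2/q\asymp\delta/n$. On the diagonal $\mu_{ii}=0$, and $r_{ii}\prec p\rho/q\asymp\sqrt{q\delta}/n\le\delta^2$. Since $\Pi u_t=0$ for every $t$, we have $\Pi\Gamma\Pi=0$. This proves (H1).

Next, $Nv_{ij}=\pi_{ij}(1-\pi_{ij})/(p_*(1-p_*))$ and $\pi_{ij}-p_*\prec p\delta$. This gives the first part of (H2). For the second part, expand about $p_*$ and use \eqref{eq:pstar}. It suffices to show
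\[
Z:=\sum_{i<j\in S}(A_{ij}-\pi_{ij})\prec n^2p\,\delta^2 .
\]
We argue as in \citet{Chat}. Let $\nabla_{ij}$ be the change when $A_{ij}$ goes from $0$ to $1$ with the transcript fixed. Then
\[
\E Z^{2k}=\E\sum_{i<j\in S}\pi_{ij}(1-\pi_{ij})\nabla_{ij}Z^{2k-1}.
\]
This flip changes \eqref{eq:logit} by $O(\rho^2)$ for each of the at most $2n$ pairs meeting $\{i,j\}$, and by at most $\rho^4$ for every other pair. Hence $\nabla_{ij}Z\prec1+np\rho^2+n^2p\rho^4\le Cn\delta^2$, and
\[
\E Z^{2k}\prec n^3p\,\delta^2\,\E(|Z|+n\delta^2)^{2k-2}.
\]
It follows that $Z\prec nq\delta\le Cn^2p\,\delta^2$, as required. Condition (H3) is Result~\ref{res:norm}.

So far the bounds are unconditional. Choose $\epsilon_n\to0$ slowly enough that they all hold, with the factor $n^{\epsilon_n}$ in place of $\prec$, on an event $\Omega$ of overwhelming probability. Under either conditioning, Markov's inequality bounds the conditional probability of $\Omega^c$ by $\PP(\Omega^c)^{1/2}$, except with probability $\PP(\Omega^c)^{1/2}$. Conditioning on entries outside the block does not alter $\pi_{ij}$ for $i,j\in S$.
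\end{proof}

\subsection{Proof of Theorems~\ref{thm:def} and~\ref{thm:dich}}
\begin{proof}
We treat $\cL=\cL^{\df}$ and $\cL=\R^S$ together. All statements hold with probability tending to one. The argument is a form of eigenvalue sticking; compare \citet{KY}.

\emph{Step 1: reduction.} Let $Y=W+M$. We have
\[
A_S-\hat p_S(J-I)=qY_S-q\operatorname{diag}(M_S)+(p-\hat p_S)(J-I),
\]
and the entries of this matrix sum to zero. With \eqref{eq:pstar}, this gives
\[
\|X_S-\hat X\|\prec\delta^2,\qquad \hat X=\nu^{-1}\big(Y_S-\ip{\e_S}{Y\e_S}\e_S\e_S^T\big).
\]
As $\delta^2=n^{-2/3-2\epsilon}$, we may work with $\hat X$.

Let $\cL_0$ consist of the vectors in $\cL^{\df}$ orthogonal to the range of $M$, and let $V=Q^\perp\cL$. Then $\cL_0\subset V\cap\cL$, $\dim V\le N$, and $\dim\cL_0\ge N-T-C$. So the projections onto $\cL_0$ and $V$ satisfy the assumptions of Lemma~\ref{lem:post}. Let $H_0$ and $H$ be the compressions of $W/\nu$ to these two spaces.

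By Proposition~\ref{prop:core}(b), both rescaled top eigenvalues converge to $TW_1$, and that of $H_0$ is calibrated. Moreover $\lambda_1(H_0)\le\lambda_1(H)$. Two ordered sequences with the same limit law differ by $o_P(1)$. Hence
\begin{equation}\label{eq:sandwich}
\lambda_1(H)-\lambda_1(H_0)=o_P(n^{-2/3}),\qquad \lambda_1(H_0)\le\lambda_1(\hat X|\cL).
\end{equation}

\emph{Step 2: the resolvent on the real line.} Take $x=\lambda_1(H)+\eta_0$ if the index is at most $1-\kappa$. Take $x=2+c_1\kappa^2$, with a small constant $c_1$, if it is at least $1+\kappa$. In both cases $x\ge\lambda_1(H)+\eta_0$. Put $\omega=|x-2|^{1/2}+n^{-\epsilon/5}$.

At $z=x+\mathrm i\eta_0$, Proposition~\ref{prop:core}(a) gives $m=-1+O(\omega)$. For $\lambda\le x-\eta_0$,
\[
\Big|\frac1{\lambda-x}-\re\frac1{\lambda-z}\Big|\le\im\frac1{\lambda-z}.
\]
Hence $\tr(x-H)^{-1}\le Cn$. Also, for any subspace $\mathcal E\subset V$ of polylogarithmic dimension determined by the transcript,
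\begin{equation}\label{eq:real}
\text{the compression of }(x-H)^{-1}\text{ to }\mathcal E\text{ equals }I+O(\omega).
\end{equation}

For $h\in\cL$ write $h^\perp=Q^\perp h$ and $\mathcal D(h)=\ip{h^\perp}{(x-H)h^\perp}\ge0$. By the definition of $B$,
\begin{equation}\label{eq:form}
\ip h{(x-\hat X)h}=\mathcal D(h)+x|Qh|^2-\nu^{-1}\ip h{B^\circ h}+O(\omega)\ip h{\e_S}^2 .
\end{equation}
The last term vanishes if $\cL=\cL^{\df}$. If $\cL=\R^S$, its coefficient is $\ip{\e_S^\perp}{H\e_S^\perp}$, which is $O_\prec(n^{-\epsilon/2})$ by Proposition~\ref{prop:core}(c).

\emph{Step 3: replacing $B$ by a known matrix.} If $\cL=\cL^{\df}$, the forms of $B$ and $M$ agree on $\cL$, and we set $B_1=M$.

If $\cL=\R^S$, let $k_t$ be an orthonormal basis of the span of the queries, and let $\sigma_1=n^{-\epsilon/4}$. For the proof only, make the further queries $\sqrt n\,k_t/(\sigma_1q)$. By regularity they respect \eqref{eq:budget}, and they do not change $Q$. So Lemma~\ref{lem:post} and \eqref{eq:real} hold for the enlarged transcript. This transcript determines
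\begin{equation}\label{eq:aux}
b_t=Wk_t+\sigma_1\zeta_t,\qquad \zeta_t\sim N(0,I/n),
\end{equation}
where the $\zeta_t$ are independent of $A$, the $k_t$, $H$ and $x$.

Let $\Xi=\sum\zeta_tk_t^T$ and $F=\sum b_tk_t^T=WQ+\sigma_1\Xi$. Set
\[
B_1=M+F+F^T-\tfrac12(QF+F^TQ).
\]
Then $\|B_1-B\|\prec\sigma_1$, and
\[
\ip h{(B_1-B)h}=\sigma_1\big(2\ip{h^\perp}{\Xi h}+\ip{Qh}{\Xi h}\big).
\]
Extend $(x-H)^{-1}$ by zero off $V$. By Cauchy--Schwarz,
\[
\ip{h^\perp}{\Xi h}^2\le\mathcal D(h)\,|Qh|^2\sum_t\ip{\zeta_t}{(x-H)^{-1}\zeta_t}.
\]
By independence and Step 2, the sum has conditional mean at most $CT$. So replacing $B^\circ$ by $B_1^\circ$ in \eqref{eq:form} costs $O(\omega)(\mathcal D(h)+|Qh|^2+\ip h{\e_S}^2)$.

\emph{Step 4: the Schur complement.} Let $\mathcal F$ be the projection onto $\cL$ of the span of $\e_S$ and the ranges of $Q$ and $B_1$. It is determined by the transcript. Its dimension is bounded if $\cL=\cL^{\df}$, and is $O(T+1)$ otherwise. Decompose $h=h_1+h_2$ with $h_1\in\mathcal F$ and $h_2\in\cL\ominus\mathcal F$. Apart from $\mathcal D(h)$, all terms and error bounds now depend only on $h_1$.

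With $\mathcal E=Q^\perp\mathcal F$ we have the orthogonal decomposition $V=\mathcal E\oplus(\cL\ominus\mathcal F)$. The Schur complement formula and \eqref{eq:real} give
\[
\min_{h_2}\mathcal D(h_1+h_2)=(1+O(\omega))|h_1^\perp|^2 .
\]
Consequently
\begin{equation}\label{eq:schur}
\inf_{h_2}\ip h{(x-\hat X)h}=(1+O(\omega))|h_1|^2-\big\langle h_1,(\gamma^{-1/2}B_1^\circ-Q)h_1\big\rangle .
\end{equation}
The form of $\gamma^{-1/2}B_1^\circ-Q$ on $\cL$ depends only on $h_1$. Its largest eigenvalue is $\tau^{\df}$ in the first case and $\tau+O(\omega)$ in the second.

If the index is at most $1-\kappa$, then $\omega=o(\kappa)$ and \eqref{eq:schur} is nonnegative. Thus $\lambda_1(\hat X|\cL)\le\lambda_1(H)+\eta_0$, and calibration follows from \eqref{eq:sandwich}. If the index is at least $1+\kappa$ and $c_1$ is small, \eqref{eq:schur} is negative for some $h_1$. Thus $\lambda_1(\hat X|\cL)>2+c_1\kappa^2$, and the statistic diverges.
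\end{proof}

\subsection{Proof of Theorem~\ref{thm:safe}}
Put $\phi=\pi/(2T+2)$. We need a variant of an inequality of \citet{HH}.

\begin{lem}\label{lem:nil}
If $\|D\|\le1$ and $D^{T+1}=0$, then $2\ip h{Dh}\le\cos\phi\,(|h|^2+|Dh|^2)$.
\end{lem}
\begin{proof}
Let $a_j=|(I-D^TD)^{1/2}D^jh|$, where $D^T$ is the transpose. Telescoping gives $|h|^2=\sum_{j=0}^Ta_j^2$, $|Dh|^2=\sum_{j=1}^Ta_j^2$ and $\ip h{Dh}\le\sum_{j<T}a_ja_{j+1}$. With $c_j=\cos j\phi$, sum the inequalities
\[
2a_ja_{j+1}\le\frac{c_{j+1}}{c_j}a_j^2+\frac{c_j}{c_{j+1}}a_{j+1}^2\qquad(j<T).
\]
Then use $c_{j-1}+c_{j+1}=2c_j\cos\phi$ and $c_{T+1}=0$.
\end{proof}

\begin{proof}[Proof of (i)]
Let $k_1,\dots,k_T$ come from applying Gram--Schmidt to the queries, with $k_t=0$ for a redundant query. Let $Q_t$ project onto the span of the first $t$. Put $g_t=Q_t^\perp Wk_t$ and $D=\sum_tg_tk_t^T$. The matrix $D$ maps the range of $Q_{t-1}^\perp$ into that of $Q_t^\perp$, and $DQ^\perp=0$. So $D^{T+1}=0$. Telescoping $Q_t^\perp WQ_t^\perp$ gives
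\[
B=D+D^T+\sum_t\ip{k_t}{Wk_t}k_tk_t^T .
\]

Consider the analysis made of the first $t-1$ queries and the answers $b_1,\dots,b_{t-1}$ of \eqref{eq:aux}. Its transcript determines $k_t$. Apply Lemma~\ref{lem:post} and Proposition~\ref{prop:core}(c) with the node set $[n]$ and $\Pi=Q_{t-1}^\perp$. We obtain
\[
|\Pi Wk_t|^2=|k_t|^2+O_\prec(n^{-\epsilon/2}),\qquad \ip a{Wk_t}\prec n^{-\epsilon/2}
\]
for $a=k_t$, $a=Q_t^\perp\e$, and $a=Q_t^\perp b_s$ with $s<t$. The last choice shows $\ip{g_s}{g_t}\prec\sigma_1$. Up to errors of norm $O(n^{-\epsilon/5})$, which we omit from now on,
\[
B=D+D^T,\qquad D^TD=Q,\qquad D^T\e=0 .
\]
After rescaling by $1+O(n^{-\epsilon/5})$, Lemma~\ref{lem:nil} applies to $D$. With $\Sigma=|h|^2+|Dh|^2$, it says that $|h-Dh|^2\ge2\sin^2(\phi/2)\,\Sigma$.

Let $\Delta=1-\gamma$. Since $|\e_S-\e|^2\le2\Delta$ and $D^T\e=0$,
\[
|\ip{\e_S}{B\e_S}|\le C\sqrt\Delta,\qquad \ip h{\e_S}^2\le2|h-Dh|^2+4\Delta|h|^2 .
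\]
Also $\ip h{Bh}=\Sigma-|h-Dh|^2$. With absolute constants, it follows that
\begin{multline*}
\ip h{B^\circ h}-\sqrt\gamma\,(|h|^2+|Qh|^2)\\
\le\tfrac12\Big[\Delta(1+C\sqrt\Delta)-4\sin^2(\phi/2)(1-C\sqrt\Delta)\Big]\Sigma .
\end{multline*}
We have $2\sin(\phi/2)\ge\pi/(2T+3)$ and $\sqrt\Delta\le\pi/(2T+C_1)$. For large $C_1$ the bracket is at most $-cT^{-3}$, which dominates the omitted errors. Thus $\tau\le1-cT^{-3}$, and Theorem~\ref{thm:dich} applies.
\end{proof}

\begin{proof}[Proof of (ii)]
Run \eqref{eq:cheb} for $T$ steps with the true $p$, so that $\tilde X=W$. Then $z_j=U_j(W)z_0+o_P(1)$. By Result~\ref{res:amp}, the vectors $z_0,\dots,z_T$ are asymptotically orthonormal. Given $W$ they are Gaussian, with entries $O_\prec(n^{-1/2})$. So the analysis satisfies \eqref{eq:budget} and is regular.

Let $h$ be the unit vector proportional to $\sum_{j=0}^T\cos((T-j)\phi)z_j$. The queries span $z_0,\dots,z_{T-1}$, and $\ip{z_i}{Bz_j}\to1_{|i-j|=1}$. So $h$ gives equality in the calculation of Lemma~\ref{lem:nil}:
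\[
\ip h{Bh}=\cos\phi\,(1+|Qh|^2)+o_P(1).
\]
Let $\sqrt\Delta=\pi/(2T-C_1)$, choose $a$ with $\PP(|N(0,1)|\le a)=\Delta$, and select $S=\{i:\sqrt n|h_i|>a\}$. Put $h'=I_Sh$. By Result~\ref{res:amp}, $1-\gamma\to\Delta$, $|h-h'|^2\le C\Delta^3$ and $\ip{h'}{\e_S}\to0$. Therefore
\[
\ip{h'}{B^\circ h'}-\sqrt\gamma\,(|h'|^2+|Qh'|^2)\ge\tfrac12(\Delta-\phi^2)-C\Delta^{3/2}-o_P(1).
\]
For $T>C_1$ we have $\Delta-\phi^2\ge C_1\Delta^{3/2}/(4\pi)$. So for large $C_1$, $\tau$ exceeds one by a constant, and Theorem~\ref{thm:dich} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spec}}
\begin{proof}
At the root, apply Theorem~\ref{thm:dich} with no queries, so that $\tau=\beta$. This settles the case $\beta<1$, and shows that the root is split when $\beta>1$. It remains to prove that for $\beta>1$ the split is regular and $\tau\le1-c$ on each half. Limits below are in probability. Put $t=1/\beta$, $\varrho=\sqrt{1-t^2}$ and $\hat\chi=\chi/\sqrt n$.

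\emph{Step 1: the leading eigenvector.} Since $\tilde p-p\prec1/n$,
\[
\tilde X=(1+a_1)\big(W+\beta\hat\chi\hat\chi^T+a_2\e\e^T+a_3I\big),\qquad a_1,a_2,a_3\prec1/q .
\]
Proposition~\ref{prop:core} applies to $W$ itself, with $\Pi=I$. By interlacing, all eigenvalues of $\tilde X$ except the largest have modulus at most $2+n^{-1/3}$. Let $(\lambda,v)$ be the top eigenpair.

The identity $\sum_jt^jU_j(x)=\beta/(\beta+t-x)$ and Result~\ref{res:amp} show that $\varrho\sum_jt^jU_j(W)\hat\chi$ is an approximate unit eigenvector, with eigenvalue $\beta+t$. So it equals $v+o(1)$ for a suitable sign of $v$, and $\lambda\to\beta+t$. Put $w=(\hat\chi-\varrho v)/t$ and $d=\tilde X\e$. By Result~\ref{res:amp}, the empirical law of the coordinates of $\sqrt n(v,w,d)$ converges in Wasserstein-2 distance, jointly with the labels, to that of
\begin{equation}\label{eq:law}
(\varrho\chi_0+tZ_1,\ \ t\chi_0-\varrho Z_1,\ \ Z_2).
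\end{equation}
Here $\chi_0$ is a uniform sign and $Z_1,Z_2$ are standard Gaussians, all independent.

We also need $\|v\|_\infty\prec n^{-1/2}$. Fix $x\in[2+c,C]$ and $f\in\{1_{[n]},\chi\}$. Let $R=(x-W)^{-1}$ and $h=Rf$, and let $h^{(i)}$ be the same vector computed with node $i$ removed. The Schur formulas give
\[
h_i=R_{ii}\Big(f_i+\sum_{j\ne i}W_{ij}h_j^{(i)}\Big),\qquad h_j^{(i)}=h_j-R_{ji}h_i/R_{ii},
\]
with $R_{ii}\asymp1$. Bernstein's inequality yields $\|h\|_\infty\prec1+\|h\|_\infty/q$, so $\|h\|_\infty\prec1$. A net makes this uniform in $x$. By the eigenvalue equation, $\sqrt n\,v$ is a bounded combination of two such vectors.

\emph{Step 2: the iterates.} For $j\le(\log n)^2+2$ let $f_j=U_j(\tilde X)(I-vv^T)z_0$. Then $\tilde Xf_j=f_{j+1}+f_{j-1}$. Solving \eqref{eq:cheb}, and using that $z_0$ and the $\zeta_j$ are Gaussian and independent of $\tilde X$,
\[
z_j=c_jv+f_j+r_j,\qquad \|f_j\|_\infty\prec n^{-1/2},\qquad \|r_j\|_\infty\prec\sigma n^{-1/2}.
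\]
Here $c_j=(1+o(1))U_j(\lambda)\ip{z_0}v$ uniformly in $j$. Hence $L\asymp\log n$ and $|c_L|\asymp1/\sigma$, and the sequence $(c_j/c_L)_{j\le L}$ is within $o(1)$ of $(t^{L-j})_{j\le L}$ in $\ell^2$.

For every set $S'$ determined by $\tilde X$ we claim
\begin{equation}\label{eq:gram}
\ip{f_j}{I_{S'}f_k}=\frac{|S'|}{n}1_{j=k}+O_\prec(n^{-\epsilon/2}).
\end{equation}
Let $X'=\tilde X(I-vv^T)$. By Gaussian concentration, the left side is $n^{-1}\tr I_{S'}(U_jU_k)(X')+O_\prec(n^{-1/2})$. We have $\|X'-W\|_F\prec\sqrt n/q$, and $U_jU_k$ has a polylogarithmic Lipschitz constant on an interval containing both spectra. So we may replace $X'$ by $W$ and use Proposition~\ref{prop:core}(c). Likewise, $\ip{f_j}a\prec n^{-1/2}|a|$ for every $a$ determined by $\tilde X$.

In particular the family $\e,d,v,w,f_0,\dots,f_{L+1}$ has Gram matrix $I+o(1)$ in operator norm. We count $z_L$ among the queries, which does not affect the split. The queries then span the same space as
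\[
\e,\qquad z_L/c_L,\qquad z_j-(c_j/c_L)z_L\quad(j<L).
\]
These vectors have entries $O_\prec(n^{-1/2})$ and Gram matrix at least $(1-o(1))I$. So $Q_{ii}\prec1/n$. Also $\sum_ju_j(i)^2\prec\sigma^{-4}q^{-2}$, which is within \eqref{eq:budget}. Thus the analysis is regular, and
\[
Q=\e\e^T+vv^T+Q'+o(1),
\]
where $Q'$ projects onto $K'=\{\sum_{j\le L}a_jf_j:\ \sum_ja_jt^{L-j}=0\}$.

Since $\|z_L/c_L-v\|_\infty\prec\sigma n^{-1/2}$, the split agrees with the split by the sign of $v$ outside $S'=\{i:\sqrt n|v_i|\le\sqrt\sigma\}$. By \eqref{eq:law}, $|S'|=o(n)$, and the misclassified fraction tends to $\PP(Z_1>\varrho/t)$, as claimed. By \eqref{eq:law} and \eqref{eq:gram}, the Gram matrix of our family restricted to $S'$ is $o(1)$. So in computing $\tau$ we may take $S=\{i:v_i>0\}$, for which $\gamma\to1/2$. The other half is symmetric.

\emph{Step 3: the matrix $B$.} We have $B=\tilde XQ+Q\tilde X-Q\tilde XQ+Q^\perp MQ^\perp+o(1)$ and $Q^\perp\hat\chi=tw+o(1)$. Hence
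\[
B=\lambda vv^T+t\,ww^T+\e d^T+d\e^T+B'+o(1),\qquad B'=\tilde XQ'+Q'\tilde X-Q'\tilde XQ'.
\]
On $K'$ write $\tilde X=D_++D_-$, where $D_\pm f_j=f_{j\pm1}$ and $f_{-1}=0$. The shift $D_-$ preserves $K'$ up to an error $O(t^L)$. For a unit vector $h$ in the span of $f_0,\dots,f_{L+1}$, this gives
\[
\ip h{B'h}=2\ip h{D_+Q'h}+o(1)\le1+|Q'h|^2+o(1).
\]
Therefore $B'-Q'/\sqrt2\preceq(2-1/\sqrt2)\sum_{j\le L+1}f_jf_j^T+o(1)$.

Write $\bar a=\sqrt2\,I_Sa$. By \eqref{eq:gram} and the symmetry of \eqref{eq:law}, the vectors $\bar v,\bar w,\bar d,\bar f_0,\dots,\bar f_{L+1}$ are asymptotically orthonormal. The vector $\e_S$ is asymptotically orthogonal to the span of $\bar d$ and the $\bar f_j$. Its inner products with $\bar v$ and $\bar w$ tend to constants $m_1,m_2$ satisfying
\[
m_1=\E|\varrho\chi_0+tZ_1|\ge\varrho,\qquad m_1^2+m_2^2\le1 .
\]
We now pass to these limiting inner products, and to $\lambda=t+1/t$. Put $\lambda'=\lambda-1/\sqrt2$. For $h\in\R^S$, the quantity $2[\ip h{B^\circ h}-\sqrt\gamma(|h|^2+|Qh|^2)]$ is at most
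\begin{multline*}
\lambda'\ip h{\bar v}^2+t\ip h{\bar w}^2-(\lambda m_1^2+tm_2^2)\ip h{\e_S}^2
+2\ip h{\e_S}\ip h{\bar d}-\tfrac1{\sqrt2}\ip h{\e_S}^2\\
+\big(2-\tfrac1{\sqrt2}\big)\sum_j\ip h{\bar f_j}^2-\sqrt2\,|h|^2 .
\end{multline*}
We must show that this is at most $-c|h|^2$. The $\bar f_j$ directions contribute negatively, as $2-1/\sqrt2<\sqrt2$. The fourth and fifth terms, together with $-\sqrt2\ip h{\bar d}^2$, form minus a square. It is thus enough to show that
\[
\Psi(h)=\lambda'\ip h{\bar v}^2+t\ip h{\bar w}^2-(\lambda m_1^2+tm_2^2)\ip h{\e_S}^2-\sqrt2\,|h|^2
\]
is negative definite on the span of $\e_S,\bar v,\bar w$.

\emph{Step 4: the final inequality.} If $t>1/\sqrt2$, then $\lambda'<\sqrt2$ and $t<\sqrt2$, and we are done.

Let $t\le1/\sqrt2$, so that $\varrho^2\ge1/2$ and $\lambda'>t$. Write $h=a\e_S+h'$ with $h'\perp\e_S$. Put $b=|h'|$, $b_1=\ip{h'}{\bar v}$ and $b_2=\ip{h'}{\bar w}$. Then
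\[
\Psi=-\Big(\sqrt2+\frac{m_1^2}{\sqrt2}\Big)a^2+2a(\lambda'm_1b_1+tm_2b_2)+\lambda'b_1^2+tb_2^2-\sqrt2\,b^2 .
\]
Since $b_1^2\le(1-m_1^2)b^2\le t^2b^2$ and $b_1^2+b_2^2\le b^2$, the last three terms sum to at most $-(\sqrt2-t)^2b^2/\sqrt2$.

The components of $m_1\bar v$ and of $m_1\bar v+m_2\bar w$ orthogonal to $\e_S$ have squared norms of the form $y(1-y)$ with $y\ge\varrho^2\ge1/2$. Both norms are therefore at most $\varrho t$. Writing $\lambda'=(\lambda'-t)+t$, we get
\[
|\lambda'm_1b_1+tm_2b_2|\le\lambda't\varrho\,b\le\varrho\,b\le(\sqrt2-t)b .
\]
Here we used $\lambda't=1+t^2-t/\sqrt2\le1$ and $(\sqrt2-t)^2-\varrho^2=(1-\sqrt2t)^2$. With $b'=(\sqrt2-t)b$,
\[
\Psi\le-\frac1{\sqrt2}\Big(m_1^2a^2+(\sqrt2|a|-b')^2\Big),
\]
which is negative unless $h=0$.

Hence $\tau\le1-c$ on both halves. By Theorem~\ref{thm:dich} both statistics are calibrated, and since the halves are disjoint they are asymptotically independent. The recursion returns two clusters exactly when the root is rejected and both halves are accepted. This has limiting probability $(1-\alpha)^2$.
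\end{proof}

\section{Discussion}

We have shown that one network can be used both to select a subgraph and to test it at the Tracy--Widom scale, without exact recovery and without holding out edges. For a regular analysis, outside a narrow critical window, selection can invalidate the test only by creating an outlier, and the selection index tells when it does. Deflation removes this possibility for every analysis. Its price is that the test no longer sees signal in the queried directions, so the unmodified statistic is preferable when its index can be controlled, as in Theorem~\ref{thm:spec}.

The results have limits. They require a vanishing but nonzero amount of noise. Our spectral split agrees with the exact eigenvector split on all but $o(n)$ nodes, but we have not proved calibration for the exact split. We have not treated the window around $\tau=1$, or the joint law of tests on nested sets. Sparser graphs and degree-corrected null models need a different centering, and extending Proposition~\ref{prop:core} to them is a natural next step.

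\end{document}
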